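# The Optimal Incentive to Misreport in Large-Scale Network Utility Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charging shadow prices is a simple way to allocate network resources efficiently with a balanced budget. Zhang and Vasal gave the rate $O(1/I^2)$ for the resulting incentive to misreport among $I$ agents. We determine the best rate that any efficient, exactly budget-balanced mechanism can guarantee. We consider a fixed number of scarce divisible resources and quasi-linear agents whose demands, on a bounded price region, are strongly decreasing and have Hölder smoothness $\alpha\ge0$. The optimal worst-case incentive is $\Theta(I^{-(1+\alpha)})$ for $\alpha\le1$ and $\Theta(I^{-2\alpha})$ for $\alpha\ge1$. Shadow prices attain this rate if and only if $\alpha\le1$. For smoother demands, an explicit correction to the payments attains it. We also find the cost of superimposing payments on an existing algorithm. If the payments see only the final prices, the allocation, and $k$ derivatives of each demand at those prices, the optimal incentive is $\Theta(I^{-2k-2})$ for every $\alpha\ge k+1$.

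## I. Introduction

### A. Motivations

Network utility maximization (NUM) allocates shared resources so as to maximize the sum of the agents' utilities [2]. Distributed NUM algorithms return an allocation together with shadow prices. Zhang and Vasal [1] propose to charge those prices and return the revenue in equal shares. This rule is efficient and exactly budget balanced. It is also *superimposable*, since it needs only the output of an algorithm that is already deployed. An agent can gain by moving the prices, and [1] bounds the gain by $O(1/I^2)$.

Some gain is unavoidable on rich type spaces, where efficiency, dominant-strategy truthfulness and exact budget balance are incompatible [4], [7]. This impossibility is qualitative. It does not say whether another payment rule could guarantee $1/I^3$, or an exponentially small gain. Nor does it say what a designer loses by insisting on superimposability. This paper answers both questions.

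### B. Solution Approach

We compare an arbitrary payment with a Groves payment [3] and call the difference the *residual*. If misreporting gains little, then an agent's residual depends only weakly on its own report.

For the lower bound, we put small oscillations into the demand curves. The optimal network utility then has a component that depends on the parity of the number of high-demand agents. Budget balance forces this component into the residuals, and every agent can change the parity.

For the upper bound, we replace each demand curve by a local polynomial. We then combine the networks obtained by deleting a few agents, with weights that cancel the budget imbalance to high order.

### C. Contributions

All results are worst-case statements over the type class of Section III, with its parameters fixed and $I$ large.

- *Lower Bound for All Mechanisms.* Every efficient, exactly balanced mechanism has an incentive of $\Omega(I^{-\max\{1+\alpha,\,2\alpha\}})$. No participation, anonymity or continuity requirement is used. For $\alpha\ge1$, a single one-parameter family of types gives the bound for every large $I$.
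- *Matching Mechanisms.* Shadow prices attain the bound for $\alpha\le1$, and a new mechanism attains it for every $\alpha>1$. Both are individually rational.
- *Cost of Superimposability.* Payments computed from the primal-dual output cannot beat $1/I^2$, even for linear demands and without any budget requirement. As far as the smoothness permits, each further derivative of demand available to the designer is worth exactly a factor of order $1/I^2$.

| Smoothness of demand | Best efficient, balanced mechanism | Shadow prices |
|---|---|---|
| $0\le\alpha<1$ | $\Theta(I^{-1-\alpha})$ | $\Theta(I^{-1-\alpha})$ |
| $\alpha=1$ (Lipschitz) | $\Theta(I^{-2})$ | $\Theta(I^{-2})$ |
| $\alpha>1$ | $\Theta(I^{-2\alpha})$ | $\Theta(I^{-2})$ |

Section II discusses related work, and Section III gives the model and the shadow-price benchmark. Section IV proves the lower bound. Section V constructs the faster mechanism, Section VI treats superimposable payments, and Section VII concludes.

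## II. Literature Review

Roberts and Postlewaite [8] showed that gains from manipulating competitive prices vanish in large regular economies. Azevedo and Budish [9] bound expected gains for envy-free mechanisms. The closest work is [1], which gives a quadratic upper bound for one mechanism on finite type spaces and no lower bound. Satterthwaite and Williams [10] and Andreyanov and Sadzik [11] obtain optimal convergence rates for a different quantity, the efficiency lost under exact incentive and participation constraints. Nguyen [12] gives sharp incentive thresholds for assignment without money. We know of no earlier result that determines the optimal incentive as a function of the smoothness of demand.

A second line of work studies the budget of exactly truthful mechanisms, and we borrow several of its ideas. Alternating sums over a cube of profiles are the obstruction used by Walker [6] and Hurwicz and Walker [7]. Our Lemma 2 is a quantitative form of the uniqueness of Groves payments [5]. Equal rebates of a leftover surplus appear in [13]. Rebates computed from smaller economies were developed in [14]–[16], and Moulin [17] relates the imbalance of efficient cost sharing to the form of the cost function. Le, Hämäläinen and Barilla [18] recently used leave-one-out duality and parity to study worst-case deficits in truthful trade. Our cancellation weights are a form of the generalized jackknife [19].

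## III. System Model and Problem Formulation

### A. System Model

*1) System Overview:* There are agents $\mathcal I=\{1,\dots,I\}$ and $N$ resources, with per-capita capacities $C\in\mathbb R^N_{>0}$. An allocation $x_1,\dots,x_I\ge0$ is feasible if $\sum_i x_i\le IC$. This is the static model of [1] with identity influence functions. Agent $i$ has payoff $U_i(x_i)-h_i$, where $h_i$ is its payment.

*2) Agent Modeling:* Fix $\alpha\ge0$ and positive constants $L,R,M,\rho$ with $LR<\rho$. Let $Q\subset\mathbb R^N_{>0}$ be a closed Euclidean ball of prices, with center $p^\circ$ and radius $\rho$.

A *type* is a continuous, increasing, strictly concave utility $U$ on $\mathbb R^N_{\ge0}$ with $U(0)=0$. We require that, for $q\in Q$, the maximum

$$g(q)=\max_{x\ge0}\,[\,U(x)-q\cdot(x-C)\,]$$

is attained at a point $C+z(q)$ that is continuous in $q$. We call $z$ the *net demand*. The function $g$ is convex, and $\nabla g=-z$.

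Let $\|z\|_0=\sup_Q|z|$. For $\alpha>0$, put $l=\lceil\alpha\rceil-1$. Then $\|z\|_\alpha$ is the largest of $\sup_Q|z|,\dots,\sup_Q|D^lz|$ and the $(\alpha-l)$-Hölder constant of $D^lz$. The class $\mathcal T_\alpha$ consists of all types satisfying the next two assumptions.

**Assumption 1 (Responsive Demand).** $|z(p^\circ)|\le R$, and for all $q,q'\in Q$,

$$(z(q)-z(q'))\cdot(q'-q)\ge|q-q'|^2/L.$$

**Assumption 2 (Smoothness of Demand).** $\|z\|_\alpha\le M$.

For interior demands, the displayed inequality follows from $L$-smoothness of $U$, which [1] assumes. Lipschitz demand corresponds to strongly concave utility. The last assumption concerns only the parameters, and says that the class contains a linear demand with some slack.

**Assumption 3 (Nondegeneracy).** There is $\sigma>1/L$ such that $\sigma\rho<\min_nC_n$ and $z^\circ(q)=-\sigma(q-p^\circ)$ satisfies $\|z^\circ\|_\alpha<M$.

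These assumptions hold throughout. We write

$$a=\min\{\alpha,1\},\qquad b=\max\{\alpha,1\}.$$

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on the fixed parameters, but not on $I$ or the types.

### B. Problem Formulation

Given a profile $\mathbf U\in\mathcal T_\alpha^I$, let $p$ minimize $\sum_jg_j$ over $Q$. The first-order condition and Assumption 1 give $(I/L)|p-p^\circ|^2\le IR|p-p^\circ|$. Hence $|p-p^\circ|\le LR$, so $p$ is interior and $\sum_jz_j(p)=0$. By duality, the unique solution of the NUM problem and its value are

$$x_j=C+z_j(p),\qquad W(\mathbf U)=\sum_jg_j(p).$$

A mechanism maps reports in $\mathcal T_\alpha^I$ to an allocation and payments. We consider the following properties.

- (P1) *Efficiency:* the allocation solves the NUM problem for the reports.
- (P2) *Strong budget balance:* $\sum_ih_i=0$ at every profile.
- (P3) *Individual rationality:* a truthful agent's payoff is nonnegative.

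The *incentive* $\epsilon$ of a mechanism is the supremum of an agent's gain from misreporting, over all agents, true types, misreports and reports of the others. Thus $\epsilon$ is the least error for which the mechanism is $\epsilon$-dominant-strategy incentive compatible in the sense of [1].

Lower bounds on $\epsilon$ also apply to distributed protocols, because an agent can always behave as another type would. Random payments are covered by taking expectations.

For an efficient mechanism, define the *residual*

$$r_i(\mathbf U)=h_i(\mathbf U)+\sum_{j\ne i}U_j(x_j).$$

Groves mechanisms are those in which $r_i$ does not depend on $U_i$.

**Lemma 1.** *Let $\mathbf U,\mathbf U'$ differ only in agent $i$. Let their outcomes be $(x,p)$ and $(x',p')$, and put $d=x_i'-x_i$. In an efficient mechanism, type $U_i$ gains*

$$r_i(\mathbf U)-r_i(\mathbf U')-\Lambda,\qquad\text{where }\Lambda=W(\mathbf U)-\sum_jU_j(x_j'),\tag{1}$$

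*by reporting $U_i'$. Moreover:*

1. *$|p-p'|\le L|d|/(I-1)$.*
2. *$\Lambda\ge t|d|-2Mt^{1+a}$ whenever $0\le t\le\rho-LR$.*
3. *If $C+z_i(q)=x_i'$ for some $q\in Q$, then $\Lambda\le|p-q||d|+L|d|^2/(I-1)$.*

*Proof.* Formula (1) follows from the definition of $r_i$. Market clearing gives $\sum_{j\ne i}(z_j(p)-z_j(p'))=d$. By Assumption 1, $d\cdot(p'-p)\ge(I-1)|p-p'|^2/L$, which proves part 1.

Write $\Lambda=\sum_j\Lambda_j$, where

$$\Lambda_j=g_j(p)-U_j(x_j')+p\cdot(x_j'-C)\ge0.$$

For any $q\in Q$, the definition of $g_i(q)$ gives

$$\Lambda_i\ge g_i(p)-g_i(q)+(p-q)\cdot(z_i(p)+d)\ge(p-q)\cdot d-2M|p-q|^{1+a}.$$

The second inequality uses $|z_i(q')-z_i(p)|\le2M|q'-p|^a$ along the segment from $p$ to $q$. Taking $q=p-td/|d|$ proves part 2, which is trivial if $d=0$.

If $x_j'=C+z_j(q)$, convexity of $g_j$ gives

$$\Lambda_j=g_j(p)-g_j(q)+(p-q)\cdot z_j(q)\le(p-q)\cdot(z_j(q)-z_j(p)).$$

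For $j=i$ this is at most $|p-q||d|$. For $j\ne i$ take $q=p'$. These bounds sum to $(p'-p)\cdot d$, so part 3 follows from part 1. ∎

### C. The Shadow-Price Mechanism

Our benchmark is the Large-Scale VCG Mechanism of [1] with a full rebate.

**Mechanism 1 (Shadow-Price Mechanism).**
- *Message space:* each agent reports a type.
- *Outcome:* the allocation is efficient, and $h_i=p\cdot(x_i-C)$.

**Proposition 1.** *Mechanism 1 satisfies (P1)–(P3). For all large $I$, its incentive is at most $2M\big(ML/(I-1)\big)^{1+a}$.*

*Proof.* Market clearing gives (P2), and a truthful payoff is $g_i(p)\ge p\cdot C>0$. The residual is $r_i=\sum_{j\ne i}g_j(p)$. By convexity and Lemma 1(1),

$$r_i(\mathbf U)-r_i(\mathbf U')\le z_i(p)\cdot(p-p')\le ML|d|/(I-1).$$

Apply (1) and Lemma 1(2) with $t=ML/(I-1)$. ∎

For $\alpha\ge1$ this is the quadratic rate of [1], with a constant that does not involve the number of types or their shares.

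*Remark.* Theorem 1 of [1] is stated with only an upper bound on curvature, and a further condition is needed for its bound. Take one resource, per-capita capacity $4$, and three types $j\in\{1,5,6\}$ in equal shares. Let $U_j'(x)=2+j-x$ for $x\le j+1$, continued as a positive, decreasing, $1$-Lipschitz function. Now change $U_6'$ to $2+(6-x)/I$ on $[0,6]$. The price is $2$. If an agent of type $6$ reports type $5$, the price becomes $2-1/I$ and the agent receives $5+1/I$. Its gain is

$$\frac1I+\frac1{I^2}-\frac{(1-1/I)^2}{2I}>\frac1{2I},$$

although all the parameters in that theorem's constant are fixed. The corner of $U_6'$ can be rounded with an arbitrarily small effect.

## IV. A Lower Bound for All Mechanisms

In this section we first show that a small incentive forces nearly constant residuals. We then construct types for which a balanced budget rules this out.

### A. Residuals of Nearly Truthful Mechanisms

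Fix $\eta>0$ with $\eta\le\min\{R,\,M-\|z^\circ\|_\alpha\}$ and $\eta<C_1-\sigma\rho$. For a continuous $f:[-\rho,\rho]\to\mathbb R$, put

$$z^f(q)=z^\circ(q)+f(q_1-p^\circ_1)\,e_1.$$

Call $f$ *admissible* if $\|f\|_\alpha\le\eta$ and $f(y)-(\sigma-1/L)y$ is nonincreasing. Then $z^f$ satisfies Assumptions 1 and 2.

It is also the net demand of a type. Each coordinate of $C+z^f$ is a positive, continuous, strictly decreasing function of its own price. Extend its inverse to a positive, continuous, strictly decreasing function on $[0,\infty)$, integrate, and sum over the resources. We fix one such utility and call it *type $f$*.

At a profile $f_1,\dots,f_I$, the price is $p^\circ+ye_1$, where $y$ is the unique solution of

$$I\sigma y=\sum_jf_j(y).\tag{2}$$

We refer to $y$ itself as the price. Call $f$ *mild* if $\|f\|_\alpha\le\eta/4$ and $f$ is $(\sigma-1/L)$-Lipschitz. Mild functions are admissible and form a convex set. A mild profile has $|y|\le L\eta/4$.

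**Lemma 2.** *Fix $\kappa,\mu>0$ and an efficient mechanism. Let $\mathbf U,\mathbf U'$ be mild profiles that differ only in agent $i$, whose types are $f$ and $f+\theta$ for a constant $\theta$. Suppose that*

$$T:=|r_i(\mathbf U)-r_i(\mathbf U')|\ge\kappa I^{-\mu}.$$

1. *Then $\epsilon=\Omega(I^{-2\mu})$, even if agent $i$ is restricted to the types $f+t\theta$, $0\le t\le1$.*
2. *If $\alpha<1$ and $\mu=1$, then $\epsilon=\Omega(I^{-1-\alpha})$.*

*Proof.* Note that $|\theta|\le\eta/2$. For an integer $K\ge1$, put $\Delta=\eta/(2K)$. Move agent $i$ through the types $f_l=f+l\theta/K$, $0\le l\le K$, and let $y_l$ be the resulting prices.

Each step has $|d|\le\Delta$. Indeed, adding a positive constant to agent $i$'s demand raises the price. The others then consume less, so agent $i$ consumes more, but by no more than that constant.

Demand for resource 1 is continuous and falls at rate at least $1/L$. Hence type $f_l$ demands either neighboring allocation at a price within $L\Delta$ of $y_l$. That price lies in $Q$, because $L\eta/4+L\Delta<\rho$. By Lemma 1(3), $\Lambda\le2L\Delta^2$ for each step in either direction. By (1), each step changes $r_i$ by at most $\epsilon+2L\Delta^2$ in absolute value. Therefore

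$$T\le K\epsilon+\frac{L\eta^2}{2K}.$$

Taking $K=\lceil L\eta^2I^\mu/\kappa\rceil$ gives $K\epsilon\ge\kappa I^{-\mu}/2$, which proves part 1.

For part 2, let $w>0$ and $K\ge2w^{-\alpha}$. Replace $f_l$ by

$$\hat f_l(y)=f_l(y)-\Delta\,\max\{-1,\min\{1,(y-y_l)/w\}\}.$$

The added term is nonincreasing and bounded by $\Delta\le\eta/2$. If $\alpha>0$, its $\alpha$-Hölder constant is at most $2\Delta w^{-\alpha}\le\eta/2$. Thus $\hat f_l$ is admissible. It produces the same outcome as $f_l$, and it demands either neighboring allocation at a price within $w$ of $y_l$.

Use the chain $f,\hat f_0,\dots,\hat f_K,f+\theta$. The first and last steps have $d=0$ and $\Lambda=0$. The other steps have $\Lambda\le w\Delta+L\Delta^2/(I-1)$. Hence

$$T\le(K+2)\epsilon+\frac{\eta w}2+\frac{L\eta^2}{4K(I-1)}.$$

Take $w=\kappa/(2\eta I)$ and $K=\lceil\max\{2w^{-\alpha},\,2L\eta^2/\kappa\}\rceil=O(I^\alpha)$. Each of the last two terms is then at most $\kappa/(4I)$, so $(K+2)\epsilon\ge\kappa/(2I)$. ∎

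### B. The Hard Family

Let $\psi$ be a $C^\infty$ function supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. With $\delta_\nu=2^{-\nu}$ and $\ell_\nu=2^{-\nu/3}$, define

$$\varphi(y)=\gamma\sum_{\nu\ge1}\delta_\nu^{\,b}\;\psi\!\left(\frac{y-10\ell_\nu}{\ell_\nu}\right)\sin\frac{\pi y}{\delta_\nu},\tag{3}$$

where $\gamma>0$ is a small constant. For every large $I$, this function has a stretch that oscillates on the scale $1/I$, which is the scale of one agent's price impact. Let

$$\mathcal F=\{\varphi+\theta:\ |\theta|\le\eta/8\}.$$

The only private information in $\mathcal F$ is the constant shift $\theta$ in demand.

**Theorem 1.** *There is $\kappa>0$ such that the following holds for all large $I$. Every efficient mechanism on $\mathcal T_\alpha$ with $|\sum_ih_i|\le\kappa I^{1-b}$ at every profile has*

$$\epsilon\ge\kappa\,I^{-\max\{1+\alpha,\,2\alpha\}}.$$

*For $\alpha\ge1$, this remains true when types and reports are restricted to $\mathcal F\subset\mathcal T_\alpha$.*

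The proof is in Appendix A. By Proposition 1, shadow prices have the optimal rate for $\alpha\le1$. In that range, even a small constant allowance for surplus or deficit does not improve the rate.

## V. Mechanism Design Beyond the Quadratic Rate

In this section $\alpha>1$ and $m=\lceil\alpha\rceil\ge2$. We keep the allocation and add a correction of size $O(1/I)$ to each shadow-price payment.

### A. Local Models

If $\alpha$ is an integer, let $\tilde g_j=g_j$. Otherwise, fix a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,m$. Let $\tilde g_j$ be the convolution of $g_j$ with this kernel, rescaled to radius $1/I$.

In both cases, for large $I$ and on the ball $|p-p^\circ|\le LR$,

$$\begin{gathered}|D^l\tilde g_j|=O(1)\quad(2\le l\le m),\qquad|D^2\tilde g_j-D^2g_j|=O(I^{1-\alpha}),\\ D^m\tilde g_j\text{ is }O(I^{m-\alpha})\text{-Lipschitz}.\end{gathered}\tag{4}$$

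For integer $\alpha$ this follows directly from Assumption 2. Otherwise, $D^mg_j$ is Hölder with exponent $\alpha-m+1$. The second estimate then follows from Taylor's formula for $D^2g_j$ and the vanishing moments. For the third, place one derivative on the kernel and subtract the constant $D^mg_j(p)$ under the integral.

Agent $j$'s *local model* at $p$ is the following polynomial in $y\in\mathbb R^N$:

$$v_j^p(y)=-z_j(p)\cdot y+\sum_{l=2}^m\frac1{l!}D^l\tilde g_j(p)[y^l].$$

For $S\subseteq\mathcal I$, let $v_S^p$ and $g_S$ be the averages of $v_j^p$ and $g_j$ over $j\in S$. Put

$$V(v)=\min_{|y|\le\rho_0}v(y),$$

where $\rho_0>0$ is a small constant fixed in Appendix B. Then $g_S(p)+V(v_S^p)$ approximates the optimal per-capita utility of a network with agents $S$ and capacity $|S|C$.

### B. The Jackknife Mechanism

For $I>2m+1$, define the weights

$$\lambda_\nu=(-1)^{\nu+1}\binom{2m+1}{\nu}\Big(1-\frac\nu I\Big)^{2m},\qquad\nu=1,\dots,2m+1.$$

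**Lemma 3.** *Let $v_1,\dots,v_I$ lie in a finite-dimensional vector space, and let $v_S$ be their average over $S$. Every polynomial $H$ of degree at most $2m$ on that space satisfies*

$$\sum_\nu\lambda_\nu\operatorname*{avg}_{|S|=I-\nu}H(v_S)=H(v_{\mathcal I}).$$

*In particular, $\sum_\nu\lambda_\nu=1$.*

*Proof.* It suffices to treat a monomial of degree $e\le2m$. For $|S|=s$, the quantity $s^eH(v_S)$ is a fixed linear combination of indicators $\mathbf 1\{J\subseteq S\}$ with $|J|\le e$. Each indicator has average $\binom s{|J|}/\binom I{|J|}$. Hence $s^{2m}\operatorname{avg}_{|S|=s}H(v_S)$ is a polynomial in $s$ of degree at most $2m$. Its finite difference of order $2m+1$ over $s=I-2m-1,\dots,I$ vanishes. Dividing by $I^{2m}$ gives the identity. ∎

**Mechanism 2 (Jackknife Mechanism).**
- *Message space:* each agent reports a type.
- *Outcome:* the allocation is efficient, with price $p$. The designer computes
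$$\tau_i=(I-1)\sum_\nu\lambda_\nu\operatorname*{avg}_{|S|=I-\nu,\ i\notin S}V(v_S^p),\qquad\bar\tau=\frac1I\sum_i\tau_i,$$
and charges $h_i=p\cdot(x_i-C)+\tau_i-\bar\tau$.

Beyond the primal-dual output, the payments use a fixed number of coefficients from each agent. The number of subsets is polynomial in $I$.

**Theorem 2.** *For $\alpha>1$ and all large $I$, Mechanism 2 satisfies (P1)–(P3) on $\mathcal T_\alpha$ and has $\epsilon=O(I^{-2\alpha})$.*

The proof is in Appendix B. Proposition 1 and Theorems 1 and 2 together give the optimal rate.

**Corollary 1.** *For every $\alpha\ge0$, the infimum of $\epsilon$ over mechanisms on $\mathcal T_\alpha$ satisfying (P1) and (P2) is $\Theta(I^{-\max\{1+\alpha,\,2\alpha\}})$. Requiring (P3) does not change this rate.*

## VI. The Cost of Superimposability

Mechanism 2 uses more information than a NUM algorithm normally returns. We now show that more information is necessary.

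**Definition 1.** A payment rule has *order $k$* if it depends on the reports only through $p$ and the derivatives $D^lz_j(p)$, for $0\le l\le k$ and $j\in\mathcal I$.

The rules of order $0$ are exactly the functions of the primal-dual output. They include the superimposable rule of [1].

**Theorem 3.** *Let $k\ge0$ be an integer, let $\alpha\ge k+1$, and let $I$ be large. Every efficient mechanism on $\mathcal T_\alpha$ with payments of order $k$ has $\epsilon=\Omega(I^{-2k-2})$. This holds without any budget requirement, and even if demands on $Q$ are restricted to polynomials of degree at most $k+1$. A mechanism of order $k$ satisfying (P1)–(P3) attains $\epsilon=O(I^{-2k-2})$.*

*Proof.* For the upper bound, use Mechanism 1 if $k=0$. Otherwise use Mechanism 2 for the class $\mathcal T_{k+1}\supseteq\mathcal T_\alpha$. There $m=k+1$ and $\tilde g_j=g_j$, so the payments have order $k$.

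For the lower bound, we build a cycle of profiles around which agent 1's payment changes sum to zero, while its residual changes do not.

Let $B$ be the cardinal B-spline of degree $k+1$, that is, the convolution of $k+2$ copies of $\mathbf 1_{[0,1]}$. It belongs to $C^k(\mathbb R)$, is supported on $[0,k+2]$, and has integral one. On each interval $[l,l+1]$ it equals a polynomial $B_l$ of degree at most $k+1$. For a small constant $\gamma\in(0,1)$, put $\delta=\gamma/I$ and

$$\phi(y)=\gamma\delta^{k+1}B(y/\delta),\qquad\phi_l(y)=\gamma\delta^{k+1}B_l(y/\delta),$$

$$\theta_l=I\sigma l\delta-(I-1)\phi(l\delta)\qquad(0\le l\le k+2).$$

The coefficients of $\phi_l$ and the constants $\theta_l$ are $O(\gamma)$, uniformly in $I$. So the polynomials $\phi_l$ and the constant functions $\theta_l$ are mild when $\gamma$ is small.

The cycle has $k+3$ legs.

- On leg $l=0,\dots,k+1$, agent 1 changes from type $\theta_l$ to type $\theta_{l+1}$, and all others have type $\phi_l$. By (2), the price moves from $l\delta$ to $(l+1)\delta$.
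- On the last leg, agent 1 changes from $\theta_{k+2}$ to $\theta_0$, and all others have type $0$. The price returns from $(k+2)\delta$ to $0$.

Since $\phi\in C^k(\mathbb R)$, the end of each leg and the start of the next have the same price and the same demand derivatives through order $k$. The payments at these two profiles agree. Hence the changes in $h_1$ along the legs sum to zero.

The utility that type $f$ obtains from its demand at $q=p^\circ+ye_1$ is $g(q)+q\cdot z^f(q)$. Its derivative in $y$ is $(p_1^\circ+y)(f'(y)-\sigma)$. The terms in $\sigma$ cancel around the cycle, so the changes in $r_1$ sum to

$$(I-1)\int_0^{(k+2)\delta}(p_1^\circ+y)\,\phi'(y)\,dy=-(I-1)\gamma\delta^{k+2}.$$

Some leg therefore changes $r_1$ by $\Omega(I^{-k-1})$ in absolute value. Lemma 2(1) with $\mu=k+1$ completes the proof. ∎

In particular, Mechanism 1 has incentive $\Theta(I^{-2})$ for every $\alpha\ge1$. It thus attains the optimal rate exactly when $\alpha\le1$.

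## VII. Conclusion

We have determined the optimal worst-case incentive of efficient, exactly balanced mechanisms on each class $\mathcal T_\alpha$. The quadratic rate of shadow prices cannot be improved for Lipschitz demands. Each further degree of smoothness gives two more powers of $I$, but only to a designer who learns more than the primal-dual output. Our lower bounds concern guarantees that are uniform over a class of types. They make no claim about a fixed finite type set as $I$ grows, or about the dynamic model of [1].

## Appendix A: Proof of Theorem 1

*Step 1: The types in $\mathcal F$ are mild.* The summands of (3) are supported in the intervals $[9\ell_\nu,11\ell_\nu]$. These are disjoint because $11\cdot2^{-1/3}<9$. Since $\ell_\nu\ge\delta_\nu$, the $l$th derivative of the $\nu$th summand is $O(\delta_\nu^{b-l})$ for $l\le\lceil b\rceil$. Hence the summands have uniformly bounded norms $\|\cdot\|_b$ and Lipschitz constants, and the series converges in $C^{\lceil b\rceil-1}$.

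Any two points meet at most two supports. It follows that $\|\varphi\|_b$, $\|\varphi\|_\alpha$ and the Lipschitz constant of $\varphi$ on $[-\rho,\rho]$ are all $O(\gamma)$. Fix $\gamma$ so small that every member of $\mathcal F$ is mild.

*Step 2: A cube of profiles.* Given a large $I$, choose $\nu$ with $\eta/32<\sigma I\delta_\nu\le\eta/16$. Write $\delta=\delta_\nu=\Theta(1/I)$ and $\ell=\ell_\nu=\Theta(I^{-1/3})$. Choose an integer $n_0$ with $|(n_0+I/2)\delta-10\ell|\le\delta$.

For $s\in\{0,1\}^I$, give agent $i$ the type $\varphi+\theta_i$, where

$$\theta_i=\sigma\delta(n_0+Is_i).$$

We have $|\theta_i|\le\eta/32+o(1)$, so these types lie in $\mathcal F$.

Put $|s|=\sum_is_i$ and $y_s=\delta(n_0+|s|)$, so that $\sum_i\theta_i=I\sigma y_s$. Call $s$ *central* if $\big||s|-I/2\big|\le\ell/(4\delta)$. By Hoeffding's inequality, the fraction of noncentral $s$ is $\exp(-\Omega(I^{1/3}))$.

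For central $s$ we have $|y_s-10\ell|\le\ell/2$. Thus $\varphi(y_s)=\gamma\delta^b\sin(\pi y_s/\delta)=0$, and by (2) the price is exactly $y_s$.

*Step 3: The parity component of $W$.* Let $\Phi(y)=\int_0^y\varphi$. Then

$$g_i(p^\circ+ye_1)=g_i(p^\circ)+\tfrac12\sigma y^2-\theta_iy-\Phi(y).\tag{5}$$

On $|y-10\ell|\le\ell/2$ we have $\Phi(y)=c-(\gamma\delta^{b+1}/\pi)\cos(\pi y/\delta)$ for a constant $c=O(1)$. For central $s$, therefore,

$$W(s)=\sum_ig_i(p^\circ)-\tfrac12I\sigma y_s^2-Ic+\frac{I\gamma\delta^{b+1}}\pi(-1)^{n_0+|s|}.\tag{6}$$

For noncentral $s$, (5) shows that the two sides of (6) differ by $O(I)$.

Define

$$\langle F\rangle=2^{-I}\sum_s(-1)^{|s|}F(s).$$

This vanishes whenever $F$ does not depend on some coordinate. The first three terms on the right of (6) are sums of functions of at most two coordinates, so they contribute nothing. Hence, for some $\kappa_1>0$ and all large $I$,

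$$|\langle W\rangle|\ge\frac{I\gamma\delta^{b+1}}\pi-O(I)\,e^{-\Omega(I^{1/3})}\ge\kappa_1I^{-b}.$$

*Step 4: Some residual depends on the parity.* By definition,

$$\sum_ir_i=\sum_ih_i+(I-1)W.$$

If $|\sum_ih_i|\le\kappa_1I^{1-b}/4$ at every profile, then $\sum_i|\langle r_i\rangle|\ge\kappa_1I^{1-b}/4$. So some agent $i$ has $|\langle r_i\rangle|\ge\kappa_1I^{-b}/4$.

Pair the vertices that differ only in $s_i$. Then $\langle r_i\rangle$ is half the average of the signed differences of $r_i$ across the pairs. Some pair therefore has a difference of at least $\kappa_1I^{-b}/2$ in absolute value.

Apply Lemma 2 to this pair with $\mu=b$. For $\alpha\ge1$, part 1 gives $\epsilon=\Omega(I^{-2\alpha})$ and uses only types in $\mathcal F$. For $\alpha<1$, part 2 gives $\epsilon=\Omega(I^{-1-\alpha})$. Taking $\kappa$ small enough completes the proof. ∎

## Appendix B: Proof of Theorem 2

Properties (P1) and (P2) hold by construction. We use throughout that $\sum_\nu|\lambda_\nu|\le2^{2m+1}$.

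*Step 1: Regularity of $V$.* By (4), the coefficients of all local models are bounded by a constant $A$. Assumption 1 gives $D^2g_j\succeq L^{-1}\mathrm{Id}$. Hence $D^2\tilde g_j\succeq(2L)^{-1}\mathrm{Id}$ for large $I$.

Let $\mathcal K$ be the compact set of polynomials $v$ of degree at most $m$, with coefficients bounded by $A$, that satisfy

$$v(0)=0,\qquad\nabla v(0)=0,\qquad D^2v(0)\succeq(2L)^{-1}\mathrm{Id}.$$

Choose $\rho_0$ so that every $v\in\mathcal K$ has $D^2v\succeq(3L)^{-1}\mathrm{Id}$ on $|y|\le\rho_0$.

For $v$ in a small neighborhood of $\mathcal K$, the Hessian on this ball is at least $(4L)^{-1}\mathrm{Id}$. The minimizer $y(v)$ is then unique and satisfies

$$|y(v)|\le4L|\nabla v(0)|<\rho_0.$$

By the implicit function theorem, $V$ is $C^\infty$ on this neighborhood. Its derivatives through order $2m+1$ are bounded on a smaller compact neighborhood of $\mathcal K$.

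At the clearing price $p$, we have $v_{\mathcal I}^p\in\mathcal K$ and $V(v_{\mathcal I}^p)=0$. If $|S|\ge I-2m-1$, then $v_S^p-v_{\mathcal I}^p=O(1/I)$. Consequently

$$|y(v_S^p)|=O(1/I),\qquad V(v_S^p)=O(1/I^2).\tag{7}$$

*Step 2: Participation and the common rebate.* By (7), $\tau_i=O(1/I)$. A truthful payoff is

$$g_i(p)-\tau_i+\bar\tau\ge p\cdot C-O(1/I).$$

Since $p\cdot C$ is bounded away from zero on $Q$, (P3) holds for large $I$.

By symmetry,

$$\bar\tau=(I-1)\sum_\nu\lambda_\nu\operatorname*{avg}_{|S|=I-\nu}V(v_S^p).$$

Replace $V$ by its Taylor polynomial of degree $2m$ at $v_{\mathcal I}^p$. The error in each value is $O(I^{-2m-1})$. By Lemma 3, the weighted average of the polynomial equals $V(v_{\mathcal I}^p)=0$. Thus, at every profile,

$$\bar\tau=O(I^{-2m}).\tag{8}$$

*Step 3: The residual is nearly constant.* Define

$$P_S(u,q)=g_S(u)+v_S^u(q-u),\qquad F_S(u)=\min_{|q-u|\le\rho_0}P_S(u,q)=g_S(u)+V(v_S^u).$$

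The average of $g_S$ over the sets of a given size that omit $i$ is $\sum_{j\ne i}g_j/(I-1)$. Since $\sum_\nu\lambda_\nu=1$, the residual is

$$r_i=\sum_{j\ne i}g_j(p)+\tau_i-\bar\tau=(I-1)\sum_\nu\lambda_\nu\operatorname*{avg}_{|S|=I-\nu,\ i\notin S}F_S(p)-\bar\tau.\tag{9}$$

The functions $F_S$ in (9) do not depend on agent $i$'s report.

Let agent $i$ misreport, with notation as in Lemma 1. Since $|d|\le2M$, we have $|p-p'|=O(1/I)$. Let $q$ attain $F_S(p')$. By (7) at the misreported profile, $|q-p'|=O(1/I)$. Hence $|q-u|=O(1/I)$ for every $u$ on the segment from $p'$ to $p$. For large $I$, it follows that

$$F_S(p)-F_S(p')\le P_S(p,q)-P_S(p',q).$$

The function $P_S(\cdot,q)$ is Lipschitz along this segment. Its derivative in the segment's unit direction $e$ telescopes. Writing $\tilde g_S$ for the average of $\tilde g_j$ over $S$, this derivative equals, almost everywhere,

$$\big(D^2g_S(u)-D^2\tilde g_S(u)\big)[e,\,q-u]+\frac1{m!}\big(\partial_eD^m\tilde g_S(u)\big)[(q-u)^m].$$

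By (4), its size is

$$O(I^{1-\alpha}\cdot I^{-1})+O(I^{m-\alpha}\cdot I^{-m})=O(I^{-\alpha}).$$

Integrating, and then exchanging the roles of $p$ and $p'$, gives

$$|F_S(p)-F_S(p')|=O(I^{-\alpha})\,|p-p'|.\tag{10}$$

*Step 4: The incentive.* By (8), (9), (10) and Lemma 1(1), there is a constant $A'$ with

$$r_i(\mathbf U)-r_i(\mathbf U')\le A'I^{-\alpha}|d|+O(I^{-2m}).$$

Apply Lemma 1(2) with $t=A'I^{-\alpha}$ and $a=1$. By (1), the gain is at most $2M(A')^2I^{-2\alpha}+O(I^{-2m})$. Since $m\ge\alpha$, this is $O(I^{-2\alpha})$. ∎

## References

[1] M. Zhang and D. Vasal, "Mechanism design for large scale network utility maximization," arXiv:2003.04263.

[2] F. Kelly, A. Maulloo and D. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, 1998.

[3] T. Groves, "Incentives in teams," *Econometrica*, 1973.

[4] J. Green and J.-J. Laffont, *Incentives in Public Decision-Making*. North-Holland, 1979.

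[5] B. Holmström, "Groves' scheme on restricted domains," *Econometrica*, 1979.

[6] M. Walker, "On the nonexistence of a dominant strategy mechanism for making optimal public decisions," *Econometrica*, 1980.

[7] L. Hurwicz and M. Walker, "On the generic nonoptimality of dominant-strategy allocation mechanisms: A general theorem that includes pure exchange economies," *Econometrica*, 1990.

[8] D. J. Roberts and A. Postlewaite, "The incentives for price-taking behavior in large exchange economies," *Econometrica*, 1976.

[9] E. Azevedo and E. Budish, "Strategy-proofness in the large," *Rev. Econ. Stud.*, 2019.

[10] M. Satterthwaite and S. Williams, "The optimality of a simple market mechanism," *Econometrica*, 2002.

[11] P. Andreyanov and T. Sadzik, "Robust mechanism design of exchange," *Rev. Econ. Stud.*, 2021.

[12] T. Nguyen, "What makes a market large?" arXiv:2612.06241, 2026.

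[13] J. Green, E. Kohlberg and J.-J. Laffont, "Partial equilibrium approach to the free-rider problem," *J. Public Econ.*, 1976.

[14] M. Bailey, "The demand revealing process: To distribute the surplus," *Public Choice*, 1997.

[15] M. Guo and V. Conitzer, "Worst-case optimal redistribution of VCG payments in multi-unit auctions," *Games Econ. Behav.*, 2009.

[16] H. Moulin, "Almost budget-balanced VCG mechanisms to assign multiple objects," *J. Econ. Theory*, 2009.

[17] H. Moulin, "An efficient and almost budget balanced cost sharing method," *Games Econ. Behav.*, 2010.

[18] T. Le, S. Hämäläinen and C. Barilla, "The fiscal limits of efficient trade," arXiv:2610.34460, 2026.

[19] W. Schucany, H. Gray and D. Owen, "On bias reduction in estimation," *J. Amer. Statist. Assoc.*, 1971.
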